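\documentclass{amsproc}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Residues and the Dimension of the Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The restricted Boltzmann machine is a statistical model with $n$ observed and $k$ hidden binary variables. Cueto, Morton and Sturmfels showed that it has the expected dimension for two ranges of $k$, and Mont\'ufar and Morton removed the restriction on $k$. We give a short direct proof for all $n$ and $k$. In place of tropical geometry, coding theory and the classification of defective secant varieties, it uses one residue computation and one count of vertices of the $n$-cube.
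\end{abstract}

\maketitle

\section{Introduction}

The first thing to ask about a statistical model with hidden variables is its dimension, since this decides whether generic parameters can be recovered, up to finitely many choices, from the observed distribution. This article concerns the {\em restricted Boltzmann machine} (RBM), the binary graphical model in which each of $n$ observed nodes is joined to each of $k$ hidden nodes. It is the set $M_n^k$ of probability distributions on $\{0,1\}^n$ that are proportional to
\begin{equation}\label{eq:rbm}
v \,\mapsto \sum_{h\in\{0,1\}^k} \exp(h^\top Wv+b^\top v+c^\top h)
\end{equation}
for some $W\in\R^{k\times n}$, $b\in\R^n$ and $c\in\R^k$. Its dimension is bounded by the number of parameters and by the dimension of the probability simplex. The smaller of these two numbers is the {\em expected dimension}.

Cueto, Morton and Sturmfels \cite[Theorem 1.2]{CMS} showed that the expected dimension is attained when
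\begin{equation}\label{eq:ranges}
k\le 2^{n-\lceil\log_2(n+1)\rceil}
\qquad\text{or}\qquad
k\ge 2^{n-\lfloor\log_2(n+1)\rfloor},
\end{equation}
and they conjectured that it always is. They pass to a tropical model by means of the Bieri--Groves theorem, express its dimension through slicings of the cube, and obtain slicings from error-correcting codes in the first range and from covering codes in the second. Mont\'ufar and Morton \cite[Corollary 26]{MM} proved the conjecture by comparing $M_n^k$ with a secant variety of the Segre variety $(\PP^1)^n$; see \cite{AMO} for an extension of that method. The difficulty then lies in the theorem of Catalisano, Geramita and Gimigliano \cite{CGG}, who determine the dimensions of these secant varieties by a long induction on schemes of fat points. Both routes need a separate argument for $(n,k)=(4,2)$, as Example~\ref{ex:42} explains.

Our contribution is a new proof of the theorem of \cite{CMS}. It makes no use of the hypothesis \eqref{eq:ranges}, so it yields the result of \cite{MM} at no extra cost.

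\begin{theorem}\label{thm:main}
For all $n,k\ge1$, and in particular in both ranges \eqref{eq:ranges}, the model $M_n^k$ has dimension $\min\{nk+n+k,\,2^n-1\}$.
\end{theorem}

The proof involves no induction and no exceptional cases. Beyond linear algebra, it uses the Jacobian criterion for dimension, the constant rank theorem, and two textbook facts about curves: an irreducible complex algebraic curve has a compact Riemann surface as its smooth model, and a meromorphic function without poles on that surface is constant.

Section~2 writes the tangent space of the model as a sum of $k+1$ subspaces. The idea is to look at the span $H$ of the {\em integer} vectors in this sum. In Section~3 we show that the sum is direct modulo $H$. In Section~4 we show that if $H$ meets the summand of a hidden node, then $H$ is so large that no dimension is lost.

\section{The Model and its Tangent Space}

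Let $Q=\{0,1\}^n$. We regard vectors in $\C^Q$ as functions on $Q$, to be multiplied and divided pointwise. The affine functions form a subspace $L$ with basis $1,v_1,\dots,v_n$. For parameters $\theta=(\theta_{ij})$, where $0\le i\le k$ and $0\le j\le n$, put
\[
m_i(v)=\theta_{i0}\,\theta_{i1}^{v_1}\cdots\theta_{in}^{v_n},\qquad
y_0=m_0,\qquad y_i=1+m_i\ \ (i\ge1),\qquad p=y_0y_1\cdots y_k .
\]
The sum \eqref{eq:rbm} equals $p(v)/\theta_{00}$ when $\theta_{0j}=e^{b_j}$, $\theta_{i0}=e^{c_i}$ and $\theta_{ij}=e^{W_{ij}}$ for $i,j\ge 1$. Hence $p$ maps the positive orthant onto the cone of positive multiples of $M_n^k$.

We allow complex parameters, as long as no $\theta_{ij}$ and no $y_i(v)$ vanishes. With $\sigma_0=1$ and $\sigma_i=m_i/(1+m_i)$ for $i\ge1$, logarithmic differentiation gives
\[
\frac{\dd p}{p}=\sum_{i=0}^k\frac{\dd y_i}{y_i},
\qquad
\frac{\dd y_i}{y_i}=\sigma_i\cdot\Bigl(\frac{\dd\theta_{i0}}{\theta_{i0}}+\sum_{j=1}^n v_j\frac{\dd\theta_{ij}}{\theta_{ij}}\Bigr).
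\]
So the linear map $\dd y_i/y_i$ has image $T_i(\theta)=\sigma_iL$, of dimension $n+1$. Different factors $y_i$ involve different parameters, and therefore $\dd p/p$ has image
\[
S(\theta)=T_0(\theta)+T_1(\theta)+\cdots+T_k(\theta),\qquad\text{where } T_0(\theta)=L.
\]

Fix a point $\theta^*$ whose coordinates are positive and algebraically independent over $\QQ$, and write $T_i=T_i(\theta^*)$ and $S=S(\theta^*)$. No nonzero element of $\QQ(\theta)$ vanishes at $\theta^*$. Applied to minors, this gives the following principle.
\begin{itemize}
\item[$(*)$] The rank at $\theta^*$ of a matrix with entries in $\QQ(\theta)$ equals its rank over $\QQ(\theta)$, and this is the largest rank it takes at any point.
\end{itemize}

\begin{proposition}\label{prop:dim}
The dimension of $M_n^k$ is $\dim S-1$.
\end{proposition}

\begin{proof}
The cone over $M_n^k$ is the image of an open orthant under the polynomial map $p$, so its dimension is the largest rank of $\dd p$. By $(*)$ this rank is $\dim S$.
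\end{proof}

This description of the Jacobian is standard; compare \cite[\S2]{MM}.

\section{Integer Vectors in the Tangent Space}

Let $H$ be the complex span of $S\cap\Z^Q$. Then $L\subseteq H\subseteq S$. The next lemma rests on the fact that logarithmic derivatives have integer residues.

\begin{lemma}\label{lem:residue}
If $t_i\in T_i$ and $t_0+\cdots+t_k\in H$, then every $t_i$ lies in $H$.
\end{lemma}

\begin{proof}
Choose an integer matrix $G$ with kernel $H$. For $y\in(\C^*)^Q$, let $y^G$ be the vector of monomials $\prod_v y(v)^{g(v)}$, where $g$ runs over the rows of $G$. The rational map $q=p^G$ satisfies $\dd q/q=G\,(\dd p/p)$. Let $F$ be its fiber through $\theta^*$.

By $(*)$, the rank of $\dd q$ is maximal at $\theta^*$, hence constant nearby. The constant rank theorem shows that, near $\theta^*$, the fiber $F$ is a manifold with tangent space $\ker \dd q$, and the image of $\dd q$ is the same at all points of $F$. At these points we thus have $GS(\theta)=GS$, and so
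\begin{equation}\label{eq:along}
T_i(\theta)\,\subseteq\, S+H\,=\,S\qquad\text{for all $\theta\in F$ near $\theta^*$.}
\end{equation}

Pick a vector $\xi$ at $\theta^*$ with $\dd y_i(\xi)/y_i=t_i$ for all $i$. We may assume $\xi\ne0$. The hypothesis says that $\dd q(\xi)=0$, so $\xi$ is tangent to $F$. Cutting $F$ transversally by an affine subspace through $\theta^*$, and keeping the component through $\theta^*$, we get an irreducible algebraic curve in $F$ that is smooth at $\theta^*$ and tangent to $\xi$. Let $C$ be its compact Riemann surface. Each $y_i(v)$ is a nonzero meromorphic function on $C$.

By \eqref{eq:along}, a linear form that vanishes on $S$ annihilates the vector of differentials $\dd y_i/y_i$ on an open subset of $C$, hence on all of $C$. The residue of $\dd y_i/y_i$ at any point $P\in C$ therefore lies in $S$. This residue is the integer vector $(\ord_P y_i(v))_{v\in Q}$, so it lies in $H=\ker G$. In other words, the coordinates of $y_i^G$ have no zeros or poles on $C$, and so they are constant. Differentiating along $\xi$ gives $Gt_i=0$.
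\end{proof}

The lemma says that $S/H$ is the direct sum of the spaces $T_i/(T_i\cap H)$. Since $T_0\subseteq H$, we obtain
\begin{equation}\label{eq:direct}
\dim S\,=\,\dim H+\sum_{i=1}^k\bigl(n+1-\dim(T_i\cap H)\bigr).
\end{equation}

The mechanism of Lemma~\ref{lem:residue} is borrowed from other settings. That the fibers of an addition map generate a subgroup tangent to its image is classical for subvarieties of abelian varieties; see \cite[Chapter 8]{Deb}, and \cite{DM} for the history. Draisma, Rau and Yuen \cite{DRY} use fibers in a similar way to find rational subspaces in the tangent spaces of an amoeba. Taking residues of logarithmic differentials is the device of Ax \cite{Ax}.

\section{The $n$-Cube and the Dimension Count}

It remains to control the intersections in \eqref{eq:direct}. Here the cube enters.

\begin{lemma}\label{lem:cube}
Suppose $H\ne\C^Q$. The number $d=\dim(T_i\cap H)$ is the same for $i=1,\dots,k$, and it satisfies $d\le n$ and $\,\dim H>d\cdot\codim H$.
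\end{lemma}

\begin{proof}
We have $\dim(T_i\cap H)=\dim(L\cap\sigma_i^{-1}H)$. This is the nullity at $\theta^*$ of the matrix whose columns are $1,v_1,\dots,v_n$ together with $\sigma_i^{-1}$ times an integer basis of $H$. That matrix has entries in $\QQ(\theta)$, and changing $i$ only renames its variables. By $(*)$, the nullity $d$ does not depend on $i$, and it can only grow if we keep $H$ fixed and move the parameters in $\sigma_i$.

Order $Q$ by the binary value $[v]=\sum_j2^{j-1}v_j$. Let $Y\subseteq Q$ be the set of last nonzero positions of vectors in $H$, and let $X=Q\setminus Y$. Gaussian elimination gives a basis $(f_u)_{u\in Y}$ of $H$ with $f_u(u)=1$ and $f_u(v)=0$ for $[v]>[u]$. In particular, $|Y|=\dim H$ and $|X|=\codim H$. Now take $\theta_{i0}=1$ and $\theta_{ij}=z^{-2^{j-1}}$, so that $\sigma_i^{-1}(v)=1+z^{[v]}$. As $z\to\infty$, the vector $\sigma_i^{-1}f_u/(1+z^{[u]})$ tends to the unit vector at $u$. Nullity cannot drop in a limit, so at least $d$ linearly independent functions in $L$ are supported on $Y$.

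The nonempty set $X$ thus satisfies $d$ independent affine equations. Hence $d\le n$, and we can solve for $d$ of the coordinates, so that a point of $X$ is determined by the remaining ones. Flipping one of these $d$ coordinates in a point of $X$ therefore produces $d\,|X|$ distinct vertices, all in $Y$. The vertex $(1,\dots,1)$ and its $n$ neighbors also lie in $Y$, being the last nonzero positions of the functions $1$ and $1-v_j$ in $L\subseteq H$. So $(1,\dots,1)$ is a point of $Y$ that no flip produces, and $|Y|>d\,|X|$.
\end{proof}

Passing to last positions is the usual degeneration to leading terms, which is applied to secant dimensions in \cite{Dra, LMR}. Counting the vertices in an affine subspace by solving for some coordinates is an argument familiar from Odlyzko \cite{Odl}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly $\dim S\le\min\{(k+1)(n+1),2^n\}$. By Proposition~\ref{prop:dim}, it suffices to show that $S\ne\C^Q$ implies $\dim S\ge(k+1)(n+1)$. Let $d$ be as in Lemma~\ref{lem:cube} and put $r=n+1-d\ge1$. Equation \eqref{eq:direct} reads
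\[
\dim S=\dim H+kr .
\]
If $d=0$ we are done, because $H\supseteq L$. Suppose $d\ge1$. From $\dim S<2^n$ we get $\codim H\ge kr+1$, and Lemma~\ref{lem:cube} gives
\[
\dim S\,\ge\, d(kr+1)+1+kr\,=\,(k+1)(n+1)+(kd-1)(r-1).
\]
The last product is nonnegative, and the theorem follows.
\end{proof}

We end with a small case that separates this argument from the earlier ones.

\begin{example}\label{ex:42}
The pair $(n,k)=(4,2)$ is an endpoint of the first range in \eqref{eq:ranges}, and Theorem~\ref{thm:main} gives $\dim M_4^2=14$. The variety of secant planes to $(\PP^1)^4$ has dimension only $13$; it is the exception in \cite{CGG}. The packing construction of \cite[\S4]{CMS} also stops at $13$. Indeed, up to symmetry, two disjoint Hamming balls of radius one in the $4$-cube are centered at $0000$ and at either $1110$ or $1111$. The six uncovered vertices then lie on the hyperplane $v_4=1$ or $v_1+v_2+v_3+v_4=2$, respectively. So $L$ and the functions supported on the two balls span a space of dimension $10+4$, which is $13$ modulo constants. The value $14$ was known from the computation of this hypersurface in \cite{CTY}, which is quoted in \cite{CMS}. The proof above treats it like every other case. \qed
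\end{example}

\begin{thebibliography}{CMS10}

\bibitem[AMO25]{AMO}
D.~Antolini, G.~Mont\'ufar and A.~Oneto, \emph{Hadamard ranks of algebraic varieties}, arXiv:2510.05231.

\bibitem[Ax71]{Ax}
J.~Ax, \emph{On Schanuel's conjectures}, Ann. of Math. (2) \textbf{93} (1971), 252--268.

\bibitem[CGG11]{CGG}
M.~V.~Catalisano, A.~V.~Geramita and A.~Gimigliano, \emph{Secant varieties of $\PP^1\times\cdots\times\PP^1$ ($n$-times) are not defective for $n\ge5$}, J. Algebraic Geom. \textbf{20} (2011), 295--327.

\bibitem[CMS10]{CMS}
M.~A.~Cueto, J.~Morton and B.~Sturmfels, \emph{Geometry of the restricted Boltzmann machine}, Algebraic Methods in Statistics and Probability II, Contemp. Math. \textbf{516}, Amer. Math. Soc., 2010, 135--153; arXiv:0908.4425.

\bibitem[CTY10]{CTY}
M.~A.~Cueto, E.~A.~Tobis and J.~Yu, \emph{An implicitization challenge for binary factor analysis}, J. Symbolic Comput. \textbf{45} (2010), 1296--1315.

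\bibitem[Deb05]{Deb}
O.~Debarre, \emph{Complex Tori and Abelian Varieties}, SMF/AMS Texts and Monographs \textbf{11}, Amer. Math. Soc., 2005.

\bibitem[DM25]{DM}
O.~Debarre and B.~Moonen, \emph{B\'ezout's theorem for abelian varieties}, preprint, 2025.

\bibitem[Dra08]{Dra}
J.~Draisma, \emph{A tropical approach to secant dimensions}, J. Pure Appl. Algebra \textbf{212} (2008), 349--363.

\bibitem[DRY20]{DRY}
J.~Draisma, J.~Rau and C.~H.~Yuen, \emph{The dimension of an amoeba}, Bull. Lond. Math. Soc. \textbf{52} (2020); arXiv:1812.08149.

\bibitem[LMR22]{LMR}
A.~Laface, A.~Massarenti and R.~Rischter, \emph{On secant defectiveness and identifiability of Segre--Veronese varieties}, Rev. Mat. Iberoam. \textbf{38} (2022).

\bibitem[MM17]{MM}
G.~Mont\'ufar and J.~Morton, \emph{Dimension of marginals of Kronecker product models}, SIAM J. Appl. Algebra Geom. \textbf{1} (2017), 126--151; arXiv:1511.03570.

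\bibitem[Odl88]{Odl}
A.~M.~Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A \textbf{47} (1988), 124--133.

\end{thebibliography}

\end{document}
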